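\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{\indent\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\indent\sc Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The critical discount rate for Dynkin games]{The critical discount rate for Dynkin games associated with semi-Dirichlet forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ooi and Uemura solved the Dynkin game for a regular semi-Dirichlet form when the discount rate exceeds the lower bound $\alpha_0$ of the form. We determine how far the rate can be lowered, in terms of $\alpha_0>0$ and the sector constant, for rewards in the domain of the form and in $L^p$, $2\le p<\infty$. At and above an explicit critical rate, the variational inequality with two obstacles has a unique solution and, if the rewards are bounded below, the game has a saddle point. For each choice of the constants, we construct a subordinator for which both statements fail, with suitable rewards, at every smaller positive rate. The proof rests on a Schwarz lemma which bounds the $L^p$ norm of a Markovian semigroup in terms of the numerical range of its form.
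\end{abstract}

\maketitle

\section{Introduction}

In a Dynkin game \cite{D}, two players may each stop a random process, and the payment depends on who stops first. For symmetric Dirichlet forms and every discount rate $\alpha>0$, Nagai \cite{N} and Zabczyk \cite{Z} identified the values of the one-player problem and of the game with solutions of variational inequalities. Zhang \cite{Zh} and Ooi and Uemura \cite{OU} carried these results over to semi-Dirichlet forms. In \cite{OU}, however, the rate must exceed the lower bound $\alpha_0$ of the form, although the game itself does not involve $\alpha_0$. In this paper, we find the exact extent to which this restriction can be relaxed for rewards in $L^p$.

We use the framework of \cite{O}. Let $E$ be a locally compact separable metric space and $m$ a Radon measure with full support. Write $L^p=L^p(E;m)$, and $(\cdot,\cdot)$ for the inner product of $L^2$. Let $\cE$ be a bilinear form on a dense subspace $\cF\subset L^2$, and set $\cE_\alpha=\cE+\alpha(\cdot,\cdot)$. It is a lower-bounded semi-Dirichlet form if, for some $\alpha_0\ge0$ and $K\ge1$, the following hold for all $u,v\in\cF$.
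\begin{itemize}
\item[$(\cE.1)$] $\cE_{\alpha_0}(u,u)\ge0$.
\item[$(\cE.2)$] $|\cE(u,v)|\le K\,\cE_{\alpha_0}(u,u)^{1/2}\cE_{\alpha_0}(v,v)^{1/2}$.
\item[$(\cE.3)$] $\cF$ is complete for the norm $\cE_\gamma(u,u)^{1/2}$, $\gamma>\alpha_0$.
\item[$(\cE.4)$] $u\wedge c\in\cF$ and $\cE(u\wedge c,u-u\wedge c)\ge0$ for every constant $c\ge0$.
\end{itemize}
We always assume that the form is regular. Let $T_t$ and $G_\gamma$ be its semigroup and resolvent, and let $X$ be a properly associated Hunt process, with transition function $p_t$ and resolvent $R_\gamma$. Elements of $\cF$ are taken quasi-continuous, so they are right continuous along the paths from quasi-every (q.e.) point. A nearly Borel set has capacity zero if and only if it is not hit from $m$-a.e.\ point, and it then lies in a properly exceptional set. See \cite[Chapters 2 and 3]{O}.

For $g,h\in\cF$ with $g\le h$, put $\cK=\{u\in\cF:g\le u\le h\}$. The variational inequality with two obstacles is
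\begin{equation}\label{VI}
v\in\cK,\qquad \cE_\alpha(v,u-v)\ge0\quad\text{for all }u\in\cK.
\end{equation}
The payoff of the game and the value of the one-player problem are
\begin{gather*}
J_x(\tau,\sigma)=\bE_x\big[e^{-\alpha\tau}h(X_\tau){\bf 1}_{\{\tau\le\sigma\}}+e^{-\alpha\sigma}g(X_\sigma){\bf 1}_{\{\sigma<\tau\}}\big],\\
V^\alpha_g(x)=\sup_\sigma\bE_x[e^{-\alpha\sigma}g(X_\sigma)],
\end{gather*}
where nothing is paid at time $\infty$ or at the cemetery. Given a solution $v$, let $\hat\tau$ and $\hat\sigma$ be the first times $t\ge0$ at which $v(X_t)=h(X_t)$ and $v(X_t)=g(X_t)$, respectively. We consider the assertions
\begin{gather}
v(x)=\sup_\sigma\inf_\tau J_x(\tau,\sigma)=\inf_\tau\sup_\sigma J_x(\tau,\sigma),\label{value}\\
J_x(\hat\tau,\sigma)\le J_x(\hat\tau,\hat\sigma)=v(x)\le J_x(\tau,\hat\sigma)\quad\text{for all }\tau,\sigma.\label{saddle}
\end{gather}

\begin{theorem}[{\cite[Theorems 1.1 and 1.2]{OU}}]\label{known}
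Let $\alpha>\alpha_0$. For $g\in\cF$, the function $V_g^\alpha$ agrees q.e.\ with an element of $\cF$. For $g\le h$ in $\cF$, the solution of \eqref{VI}, which is unique by coercivity, satisfies \eqref{value} and \eqref{saddle} for q.e.\ $x$.
\end{theorem}

We now state our results. Extend $\cE$ and $(\cdot,\cdot)$ bilinearly to complex functions. The \emph{numerical range} is the set of numbers $-\cE(f,\bar f)$ with $f\in\cF+i\cF$ and $\|f\|_2=1$. We call a domain \emph{admissible} if it has the form
\[
\Omega=\{\omega\in\mathbb C:\re\omega<a(\im\omega)\},
\]
where $a:\R\to\R$ is even and concave and $a(0)>0$. Let $\psi$ be the conformal map of $\{\re s>0\}$ onto $\Omega$ with $\psi(1)=0$ and $\psi'(1)<0$. It decreases on the positive axis from $\psi(0)=a(0)$. Define
\[
\alpha_*(p):=\psi(1-2/p),\qquad 2\le p\le\infty.
\]
The numerical range lies in $\overline\Omega$, with $\psi$ explicit, in the following two cases (see Section~\ref{cases}).

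\smallskip
\noindent(A) $(\cE.1)$ and $(\cE.2)$ hold with $\alpha_0>0$ and $K\ge1$. With $\theta=\arccos(1/K)$ and $b=2\theta/\pi$,
\[
\psi(s)=\frac{\alpha_0}{\sin^2\theta}\,\{1-\cos(b\arccos s)\}.
\]
For $K=1$, this means the limit $2\alpha_0\pi^{-2}(\arccos s)^2$.

\smallskip
\noindent(B) For some $\beta>0$ and $K_\beta>1$, the form $\cE_\beta$ is non-negative and $|\cE_\beta(u,v)|\le K_\beta\,\cE_\beta(u,u)^{1/2}\cE_\beta(v,v)^{1/2}$. With $\theta=\arccos(1/K_\beta)$ and $b=2\theta/\pi$,
\[
\psi(s)=\beta(1-s^b),\qquad\text{so that}\qquad\alpha_*(p)=\beta\big\{1-(1-2/p)^{b}\big\}.
\]
Every $\beta>\alpha_0$ satisfies (B) for some $K_\beta$, but we do not require $\beta>\alpha_0$.

\begin{theorem}\label{Lp}
If the numerical range lies in the closure of an admissible domain, then
\[
\|T_tf\|_p\le e^{\alpha_*(p)t}\|f\|_p\qquad(2\le p\le\infty,\ f\in L^2\cap L^p).
\]
\end{theorem}

The Riesz--Thorin theorem gives the exponent $2\alpha_*(2)/p$, which is strictly larger in cases (A) and (B) when $2<p<\infty$. In case (B) with $p>2$, the rate $\alpha_*(p)$ tends to the Riesz--Thorin value as $K_\beta\to\infty$. It tends to $0$, the threshold of the symmetric theory, as $K_\beta\to1$.

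\begin{theorem}\label{main}
Under the assumption of Theorem \ref{Lp}, let $2\le p\le\infty$, $\alpha>0$, and $g,h\in\cF$ with $g\le h$.
\begin{enumerate}
\item If $\alpha\ge\alpha_*(p)$ and $h-g\in L^p$, then \eqref{VI} has a unique solution. It satisfies \eqref{value} for q.e.\ $x$ when $\tau,\sigma$ range over bounded stopping times.
\item If $\alpha\ge\alpha_*(p)$, $h\in L^p$ and $g$ is bounded below, then this solution satisfies \eqref{value} and \eqref{saddle}, over all stopping times, for q.e.\ $x$.
\item If $g$ is bounded below, then for every $\alpha>0$ the least solution of \eqref{VI} exists and satisfies \eqref{value}, over all stopping times, for q.e.\ $x$.
\end{enumerate}
\end{theorem}

Our main result is that the rate $\alpha_*(p)$ cannot be lowered in either case.

\begin{theorem}\label{sharp}
Fix any constants as in {\rm(A)} or {\rm(B)}. There is a regular lower-bounded semi-Dirichlet form on $L^2(\R;e^{-2x}dx)$, associated with a subordinator, which satisfies that condition and has the following properties.
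\begin{enumerate}
\item For $2\le p<\infty$, the norm of $T_t$ on $L^p$ equals $e^{\alpha_*(p)t}$.
\item For $2\le p<\infty$ and $0<\alpha<\alpha_*(p)$, there are $g,h\in\cF\cap L^p$ with $0\le g\le h$ for which \eqref{VI} has infinitely many solutions. Moreover, for q.e.\ $x>0$, the game has no saddle point, and the game with bounded stopping times has no value.
\item If $b>0$, there is a non-negative $g\in\cF\cap\bigcap_{2\le p<\infty}L^p$ such that $V_g^\alpha=\infty$ on a set of positive measure for every $0<\alpha<\alpha_*(2)$.
\end{enumerate}
\end{theorem}

The optimality refers to the class of all forms with the given constants; a particular form may allow smaller rates.

For $\alpha>\alpha_*(2)$ the form $\cE_\alpha$ is coercive, so Theorem \ref{known} applies after a change of constants. In case (A), $\alpha_*(2)=\alpha_0K/(K+1)$. Theorem \ref{sharp}(iii) shows that, if $b>0$, no $L^p$ condition with $p<\infty$ takes the one-player theorem below this rate. Yet the game with the same $g$ and $h=2g$ has a saddle point for every $\alpha>0$, by Theorem \ref{main}(ii). At small rates this game is therefore not covered by the iteration of one-player problems in \cite{Z,OU}. Nor is it covered by the theorems of Ekstr\"om and Peskir \cite{EP} and Klimsiak \cite{K}, which assume an integrable supremum or class (D).

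The closest work without such assumptions is that of Ekstr\"om and Villeneuve \cite{EV} on one-dimensional diffusions with non-negative continuous rewards. They proved that the value always exists, gave conditions for a saddle point, and showed with call options that it can be absent. Theorem \ref{main}(iii) is the counterpart of their existence theorem, and our rewards in Theorem \ref{sharp}(ii) use the same mechanism as theirs. Concerning Theorem \ref{Lp}, sharp sectors of analyticity on $L^p$ are studied in \cite{LP,CFMP}, and quasi-contractivity for elliptic operators in \cite{SV}. We have not found the bound of Theorem \ref{Lp} in the literature.

Sections \ref{secLp}, \ref{secmain} and \ref{secsharp} contain the proofs of Theorems \ref{Lp}, \ref{main} and \ref{sharp}. Two examples follow in Section \ref{secex}.

\section{Proof of Theorem \ref{Lp}}\label{secLp}

\subsection{A Schwarz lemma for exponential sums}
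If all $y_j$ below are non-positive, the next lemma follows from the classical Schwarz lemma. Terms with $y_j>0$ are unbounded in the half-plane, and we use the sign of their coefficients to remove them.

\begin{lemma}\label{schwarz}
Let $\Omega$ be admissible, and let $\Psi(s)=c_0+\sum_{j=1}^nc_je^{y_js}$ with $c_0,y_j\in\R$ and $c_1,\dots,c_n\ge0$. If $\Psi(1)\le0$ and $\Psi(i\R)\subset\overline\Omega$, then $\Psi(s)\le\psi(s)$ for $0\le s\le1$.
\end{lemma}

\begin{proof}
Clearly $\Psi(0)\le a(0)=\psi(0)$, so we consider $s>0$. The function $a$ is a decreasing limit of even concave functions with finitely many linear pieces. By Carath\'eodory's kernel theorem \cite{P}, the corresponding maps converge to $\psi$. Thus we may assume that $\Omega$ is a polygon. By the Schwarz--Christoffel formula,
\[
\psi'(s)=-c\prod_k(s-i\xi_k)^{-\mu_k},\qquad c>0,\quad\mu_k>0,\quad\mu:=\sum_k\mu_k<1.
\]
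Here $\pi\mu_k$ are the exterior angles, and the family $(\xi_k,\mu_k)$ is invariant under $\xi\mapsto-\xi$. Set
\[
W(s):=-\frac1{s\psi'(s)}.
\]
This function is continuous on $\{\re s\ge0\}\setminus\{0\}$. At infinity, $W=O(|s|^{\mu-1})$ and $\psi=O(|s|^{1-\mu})$. For $s>0$, we have $W(s)>0$ and
\[
-\frac{W'(s)}{W(s)}=\frac1s-\sum_k\frac{\mu_k}{s-i\xi_k}=\int_0^\infty e^{-st}\Big(1-\sum_k\mu_k\cos\xi_kt\Big)dt.
\]
The integrand is positive, so $-W'/W$ is completely monotone. By Leibniz's rule and induction, so is $W$. Bernstein's theorem gives a positive measure $\eta$ on $[0,\infty)$ with $W(s)=\int e^{-st}\eta(dt)$ for $\re s>0$. Define
\[
H(s):=2\sum_{j:\,y_j>0}c_j\int_{[0,y_j]}\cosh((y_j-t)s)\,\eta(dt),\qquad F:=(\psi-\Psi)W+H.
\]
The entire function $H$ is real on both axes and non-decreasing on $(0,\infty)$.

We claim that $\im F\le0$ in the quadrant $\{\re s>0,\ \im s>0\}$. On the positive real axis, $F$ is real. If $\xi>0$ is not one of the $\xi_k$, then $\psi'(i\xi)$ is an inward normal to $\Omega$ at $\psi(i\xi)$. Since $\Omega$ is convex and $\Psi(i\xi)\in\overline\Omega$,
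\[
\im F(i\xi)=-\frac1\xi\,\re\frac{\Psi(i\xi)-\psi(i\xi)}{\psi'(i\xi)}\le0.
\]
By continuity, $\im F(i\xi)\le0$ for all $\xi>0$.

Next we check that $\im F$ is bounded above. Let $\mu_0$ be the exponent at $\xi=0$, with $\mu_0=0$ if there is no vertex there. Near $0$, the functions $(\psi-\psi(0))W$ and $(\Psi-\Psi(0))W$ are bounded. Hence
\[
F(s)=c'\,(\psi(0)-\Psi(0))\,s^{\mu_0-1}+O(1),\qquad c'>0,
\]
and the first term has non-positive imaginary part in the quadrant. Away from $0$, the functions $W$ and $\psi W$ are bounded, and so are $\Psi$ and $H$ in the strip $0\le\re s\le1$. For $\re s\ge1$, only the terms with $y=y_j>0$ need attention. For these,
\begin{multline*}
e^{ys}W(s)-2\int_{[0,y]}\cosh((y-t)s)\,\eta(dt)\\
=\int_{(y,\infty)}e^{(y-t)s}\eta(dt)-\int_{[0,y]}e^{(t-y)s}\eta(dt),
\end{multline*}
which is bounded in modulus by $e^yW(1)+\eta([0,y])$. The claim now follows from Lindel\"of's maximum principle, with exceptional boundary points $0$ and $\infty$.

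By the claim and the Cauchy--Riemann equations, $F'\le0$ on $(0,\infty)$. So $(\psi-\Psi)W=F-H$ is non-increasing there. Its value at $1$ is $-\Psi(1)W(1)\ge0$, and therefore $\psi\ge\Psi$ on $(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Lp}]
The case $p=\infty$ is the Markov property, so let $p<\infty$. For $\lambda>\alpha_0\vee a(0)$, put
\[
P=\lambda G_\lambda,\qquad L_\lambda=\lambda(P-I),\qquad\kappa=\lambda/(\lambda-a(0)).
\]
The operator $P$ is Markovian and has norm at most $\kappa$ on $L^2$. By interpolation it is bounded on $L^p$. If $f$ is complex, $\|f\|_2=1$ and $u=Pf$, then $\cE(u,\cdot)=\lambda(f-u,\cdot)$. Thus
\begin{equation}\label{yosida}
(L_\lambda f,\bar f)=-\cE(u,\bar u)-\lambda\|f-u\|_2^2\in\kappa^2\,\overline\Omega,
\end{equation}
because $\|u\|_2\le\kappa$ and $\overline\Omega$ is convex, contains $0$, and is stable under translations to the left.

Let $\varphi\ge0$ be a simple function with $\|\varphi\|_p=1$. Write $\varphi^{p/2}=\sum_jr_j{\bf1}_{B_j}$ with $r_j>0$ and disjoint sets $B_j$. As in the proof of the Riesz--Thorin theorem, put $f_s=\sum_jr_j^{1-s}{\bf1}_{B_j}$, and consider
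\[
\Psi(s):=\kappa^{-2}(L_\lambda f_s,f_{-s})=\kappa^{-2}\lambda\Big\{\sum_{j,k}r_jr_k(P{\bf1}_{B_j},{\bf1}_{B_k})(r_k/r_j)^s-1\Big\}.
\]
We have $\Psi(i\R)\subset\overline\Omega$ by \eqref{yosida}, and $\Psi(1)\le0$ since $Pf_1\le1$. Lemma \ref{schwarz} at $s=1-2/p$ gives
\[
(L_\lambda\varphi,\varphi^{p-1})\le\kappa^2\alpha_*(p)\|\varphi\|_p^p.
\]
By homogeneity and density, this holds for all non-negative $\varphi\in L^p$.

Now let $0\le\varphi\in L^2\cap L^p$ and $\varphi_t=e^{tL_\lambda}\varphi\ge0$. Differentiating $\|\varphi_t\|_p^p$, we obtain $\|\varphi_t\|_p\le e^{\kappa^2\alpha_*(p)t}\|\varphi\|_p$. As $\lambda\to\infty$, we have $\kappa\to1$, and the Yosida approximation $\varphi_t$ converges to $T_t\varphi$ in $L^2$. Fatou's lemma and $|T_tf|\le T_t|f|$ finish the proof.
\end{proof}

\subsection{The cases (A) and (B)}\label{cases}
Consider case (A), and let $f=u+iv$. Choose $f'=u'+iv'=e^{i\vartheta}f$ so that
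\[
|\cE(f,\bar f)|=\re\cE(f',\bar f)=\cE(u',u)+\cE(v',v).
\]
Since $\re\cE_{\alpha_0}(f',\bar f')=\re\cE_{\alpha_0}(f,\bar f)$, condition $(\cE.2)$ and the Cauchy--Schwarz inequality give $|\cE(f,\bar f)|\le K\re\cE_{\alpha_0}(f,\bar f)$. So the numerical range lies in the closure of the admissible domain
\[
\Omega=\{\omega:|\omega|<K(\alpha_0-\re\omega)\}.
\]

The conformal maps onto these conic domains are known \cite{KW}, and the formula in (A) is easy to verify. The map $s=\cos\zeta$ identifies the right half-plane with the strip $|\re\zeta|<\pi/2$ modulo $\zeta\sim-\zeta$. On this quotient $\cos b\zeta$ is injective. At $\zeta=\pi/2+it$, $t\in\R$, we have
\begin{equation}\label{boundary}
|\psi|=\frac{\alpha_0(\cosh bt-\cos\theta)}{\sin^2\theta}=K(\alpha_0-\re\psi).
\end{equation}
Thus $\psi$ maps the imaginary axis onto $\partial\Omega$, and $\psi(1)=0$. For $K=1$, the same argument applies to $\psi=2\alpha_0\zeta^2/\pi^2$.

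In case (B), the first argument gives the sector $\{\omega:|\beta-\omega|<K_\beta(\beta-\re\omega)\}$ of half-angle $\theta$. This is the image of the half-plane under $\beta(1-s^b)$.

\section{Proof of Theorem \ref{main}}\label{secmain}

Fix $\alpha>0$ and $\gamma>\alpha\vee\alpha_0$, and put $c=\gamma-\alpha$. The first lemma is the usual monotone iteration for non-coercive problems (cf.\ \cite{BL}).

\begin{lemma}\label{exist}
The inequality \eqref{VI} has a least solution.
\end{lemma}

\begin{proof}
For $f\in L^2$, Stampacchia's theorem gives a unique $Sf\in\cK$ with $\cE_\gamma(Sf,u-Sf)\ge c(f,u-Sf)$ for all $u\in\cK$. The map $S:L^2\to\cF$ is Lipschitz, and its fixed points are the solutions of \eqref{VI}.

Let $f_1\le f_2$ and $d=Sf_1-Sf_2$. Test the two inequalities with $Sf_1-d^+$ and $Sf_2+d^+$, respectively. By $(\cE.4)$,
\[
\cE_\gamma(d^+,d^+)\le\cE_\gamma(d,d^+)\le c(f_1-f_2,d^+)\le0.
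\]
So $S$ preserves order. The sequence $S^ng$ increases and is bounded by $h$. Its limit is a fixed point, and it lies below every other fixed point.
\end{proof}

\begin{lemma}\label{mart}
Let $v$ solve \eqref{VI}, and put $Y_t=e^{-\alpha t}v(X_t)$. For q.e.\ $x$ and all bounded stopping times $\rho$,
\[
\bE_x[Y_{\rho\wedge\hat\tau}]\le v(x)\le\bE_x[Y_{\rho\wedge\hat\sigma}].
\]
\end{lemma}

\begin{proof}
Let $r=cR_\gamma v\in\cF$. Then $\cE_\gamma(v-r,\cdot)=\cE_\alpha(v,\cdot)$. So $v-r$ solves the variational inequality at rate $\gamma$ with obstacles $g-r$ and $h-r$, and hence also with obstacles $v-r$ and $h-r$. Apply the first inequality of \eqref{saddle} to the latter pair, with $\sigma=t$. Since $h(X_{\hat\tau})=v(X_{\hat\tau})$ on $\{\hat\tau<\infty\}$ by right continuity, we obtain
\[
\bE_x\big[e^{-\gamma(t\wedge\hat\tau)}(v-r)(X_{t\wedge\hat\tau})\big]\le(v-r)(x)
\]
for all $t\ge0$ and all $x$ outside a properly exceptional set $N$. By Theorem \ref{known}, we may assume that $V^\gamma_{|v|}+R_\gamma|v|<\infty$ outside $N$. Put
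\[
Z_t=e^{-\gamma t}v(X_t)+c\int_0^te^{-\gamma s}v(X_s)\,ds.
\]
For $x\notin N$, we then have $\sup_\rho\bE_x|Z_\rho|<\infty$, and Dynkin's formula for $r$ turns the preceding inequality into $\bE_x[Z_{t\wedge\hat\tau}]\le v(x)$. As $\hat\tau$ is an entrance time, the Markov property shows that $Z_{t\wedge\hat\tau}$ is a right continuous supermartingale.

A direct calculation gives $Y_t=e^{ct}Z_t-c\int_0^te^{cs}Z_s\,ds$. Therefore, for $\rho'=\rho\wedge\hat\tau\le T$,
\[
Y_{\rho'}=Z_{\rho'}+c\int_0^Te^{cs}(Z_{\rho'}-Z_{s\wedge\rho'})\,ds.
\]
Optional sampling yields the first inequality. For the second, replace $(g,v,h)$ by $(-h,-v,-g)$.
\end{proof}

\begin{lemma}\label{decay}
Suppose $\alpha\ge\alpha_*(p)$, and let $f\in L^2\cap L^p$ be non-negative and Borel. Then $\liminf_{T\to\infty}e^{-\alpha T}p_Tf(x)=0$ for q.e.\ $x$.
\end{lemma}

\begin{proof}
Put $f_T=e^{-\alpha T}p_Tf$ and $F_T=R_{\alpha+1}f_T=\int_0^\infty e^{-t}f_{T+t}\,dt$. Choose a strictly positive $\varphi\in L^1\cap L^\infty$, and let $p'$ be the conjugate exponent. From $f\le n+(f-n)^+$ and Theorem \ref{Lp},
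\[
\int\varphi F_T\,dm\le ne^{-\alpha T}\|\varphi\|_1+\|\varphi\|_{p'}\|(f-n)^+\|_p.
\]
Letting $T\to\infty$ and then $n\to\infty$, we see that the left side tends to $0$. Choose $T_k\to\infty$ so that $U=\sum_kF_{T_k}$ is finite a.e. The function $U$ is $(\alpha+1)$-excessive, so $\{U=\infty\}$ is not hit from points where $U$ is finite. Hence $U<\infty$ q.e. At such points $F_{T_k}\to0$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $v$ be any solution of \eqref{VI}. We work outside a suitable properly exceptional set. Since $V^\gamma_{|g|+|h|}$ is finite there, $J_x(\tau,\sigma)$ is finite whenever one of the two times is bounded.

(i) Put $\rho=\hat\tau\wedge T\wedge\sigma$. The payment for the pair $(\hat\tau\wedge T,\sigma)$ is at most $Y_\rho+e^{-\alpha T}(h-g)(X_T)$. Indeed, $g\le v$, and $h=v$ at time $\hat\tau$. There is a symmetric bound for $(\tau,\hat\sigma\wedge T)$. By Lemma \ref{mart},
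\begin{align*}
J_x(\hat\tau\wedge T,\sigma)&\le v(x)+e^{-\alpha T}p_T(h-g)(x),\\
J_x(\tau,\hat\sigma\wedge T)&\ge v(x)-e^{-\alpha T}p_T(h-g)(x).
\end{align*}
Lemma \ref{decay} gives \eqref{value} over bounded stopping times. Since this holds for every solution, the solution is unique.

(ii) As $g^-\in L^2\cap L^\infty$, we have $h-g\in L^p$, so (i) applies. Also $J_x$ is well defined in $(-\infty,\infty]$, and $Y_t\ge-Ce^{-\alpha t}$ for some constant $C$. With $\rho=\hat\tau\wedge\sigma$, Fatou's lemma and Lemma \ref{mart} give
\begin{equation}\label{upper}
J_x(\hat\tau,\sigma)\le\bE_x[Y_\rho;\rho<\infty]\le\liminf_{T\to\infty}\bE_x[Y_{\rho\wedge T}]\le v(x).
\end{equation}
This step uses only that $\alpha>0$ and that $g$ is bounded below. With $\rho=\tau\wedge\hat\sigma$, Lemma \ref{mart} gives
\[
v(x)\le\bE_x[Y_\rho;\rho\le T]+e^{-\alpha T}p_Th^+(x).
\]
The first term converges to $\bE_x[Y_\rho;\rho<\infty]\le J_x(\tau,\hat\sigma)$. By Lemma \ref{decay}, $v(x)\le J_x(\tau,\hat\sigma)$. Together with \eqref{upper}, this proves \eqref{saddle} and hence \eqref{value}.

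(iii) Let $v$ be the least solution. By \eqref{upper}, $\inf\sup J_x\le v(x)$. Let $v_n$ be the solution for the obstacles $g\wedge n$ and $h\wedge n$. By (ii) with $p=\infty$, it is the value of the truncated game. So $v_n$ increases q.e.\ to a function $v_\infty$ with $g\le v_\infty\le h$ and $v_\infty(x)\le\sup\inf J_x$. It suffices to show that $v_\infty$ is a quasi-continuous solution of \eqref{VI}, for then $v\le v_\infty$ q.e.

Let $u\in\cK$ and $d_n=u-u\wedge n$. By $(\cE.4)$, $\cE_\gamma(d_n,d_n)\le\cE_\gamma(u,d_n)$. Thus $d_n$ is bounded in $\cF$, so it tends to $0$ weakly, and by the same inequality it tends to $0$ strongly. Moreover,
\[
\cE_\alpha(v_n,v_n)\le\cE_\alpha(v_n,u\wedge n),
\]
and $v_n\to v_\infty$ in $L^2$. Hence $v_n$ is bounded in $\cF$ and converges weakly to $v_\infty\in\cK$, and
\[
\limsup_n\cE_\alpha(v_n,v_n)\le\cE_\alpha(v_\infty,u).
\]
The choice $u=v_\infty$ shows that the convergence in $\cF$ is strong. So $v_\infty$ solves \eqref{VI}, and it is quasi-continuous by \cite[Theorem 2.2.5]{O}.
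\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{secsharp}

\subsection{The extremal process}
Let $\psi$ be as in (A) or (B). In both cases,
\[
-\psi'(s)=\int_0^\infty e^{-sy}k(y)\,dy
\]
for a positive function $k$. In case (B), $k(y)=\beta b\,y^{-b}/\Gamma(1-b)$. In case (A), we use Euler's integral
\[
\int_0^\infty\frac{\cosh bt}{\cos\zeta+\cosh t}\,dt=\frac{\pi\sin b\zeta}{\sin\pi b\,\sin\zeta}\qquad(0<\zeta<\pi/2).
\]
It gives
\[
k(y)=\frac{\alpha_0b\sin\pi b}{\pi\sin^2\theta}\int_0^\infty e^{-y\cosh t}\cosh bt\,dt,
\]
with limits understood if $b=0$.

Let $X$ be the driftless subordinator, started anywhere in $\R$, with L\'evy measure $\nu(dy)=e^{-y}k(y)y^{-1}dy$. This measure has the finite first moment $-\psi'(1)$. We have $\int(e^{(1-s)y}-1)\,\nu(dy)=\psi(s)$, since both sides vanish at $1$ and have the same derivative. Hence, by \cite[Theorem 25.17]{S},
\begin{equation}\label{mgf}
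\bE_0[e^{(1-s)X_t}]=e^{t\psi(s)}\qquad(\re s\ge0).
\end{equation}

Let $m(dx)=e^{-2x}dx$, and let $\tilde u$ denote the unitary Fourier transform of $e^{-x}u(x)$. By \eqref{mgf}, $p_t$ acts on $L^2(\R;m)$ by multiplying $\tilde u(\xi)$ by $e^{t\psi(-i\xi)}$. Its form is
\[
\cE(u,v)=-\int\psi(-i\xi)\,\tilde u\,\overline{\tilde v}\,d\xi,\qquad\cF=\Big\{u:\int(1+|\psi(i\xi)|)\,|\tilde u|^2d\xi<\infty\Big\}.
\]
In case (A), $|\psi|=K(\alpha_0-\re\psi)$ on the imaginary axis. This gives $(\cE.1)$--$(\cE.3)$ with the prescribed constants. In case (B), $|\beta-\psi|=K_\beta(\beta-\re\psi)$ there. This gives (B), and also $(\cE.1)$--$(\cE.3)$ with $\alpha_0=\beta+1$ and some $K$. Condition $(\cE.4)$ holds because $p_t$ is Markovian.

For large $|\xi|$, the quantity $|\psi(i\xi)|$ is of order $|\xi|^b$ if $b>0$, and of order $\log^2|\xi|$ if $b=0$. So $C_c^\infty(\R)$ is dense in $\cF$ and the form is regular. The Feller process $X$ is properly associated with it.

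\subsection{Failure below the critical rate}
Let $2\le p<\infty$ and $0<\alpha<\alpha_*(p)$. There is $z\in(0,2/p)$ with $\psi(1-z)=\alpha$. Put
\[
w(x)=e^{zx}{\bf1}_{[0,\infty)}(x),\qquad g=w-{\bf1}_{[0,\infty)},\qquad h=2w.
\]
Both $\tilde w$ and $\tilde g$ are $O(|\xi|^{-1})$ and bounded, and $b<1$, so $g,h\in\cF$. They lie in $L^p$ because $pz<2$. They are continuous on $(0,\infty)$, which $X$ never leaves. Thus the choice of quasi-continuous versions does not affect the game from q.e.\ $x>0$.

By \eqref{mgf},
\begin{equation}\label{harm}
p_tw=e^{\alpha t}w\ \text{ on }[0,\infty),\qquad p_tw\ge e^{\alpha t}w\ \text{ on }\R.
\end{equation}
So the norm of $T_t$ on $L^p$ is at least $e^{\alpha t}$. Letting $\alpha\uparrow\alpha_*(p)$ and using Theorem \ref{Lp}, we obtain (i).

If $\phi\in\cF$ vanishes on $(-\infty,0)$, then \eqref{harm} gives
\[
\cE(w,\phi)=\lim_{t\downarrow0}t^{-1}(w-T_tw,\phi)=-\alpha(w,\phi).
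\]
Every element of $\cK$ vanishes on $(-\infty,0)$. Hence $\lambda w$ solves \eqref{VI} for each $\lambda\in[1,2]$.

Let $x>0$. Then $M_t=e^{-\alpha t}w(X_t)$ is a positive $\bP_x$-martingale. The payment is $2M_\tau$ on $\{\tau\le\sigma\}$, and $M_\sigma-e^{-\alpha\sigma}$ on $\{\sigma<\tau\}$. For bounded stopping times,
\[
J_x(\tau,\tau)=2w(x),\qquad J_x(\sigma+1,\sigma)\le w(x).
\]
So the upper value of the restricted game is at least twice its lower value, and the two differ.

For arbitrary stopping times and a constant $T$, optional sampling gives
\begin{gather*}
J_x(\tau,T)\ge w(x)-e^{-\alpha T},\\
J_x(\infty,\sigma)=\bE_x[M_\sigma-e^{-\alpha\sigma};\sigma<\infty]<w(x).
\end{gather*}
The last inequality is strict whether or not $\bP_x(\sigma<\infty)$ vanishes. A saddle point $(\tau^*,\sigma^*)$ would satisfy $J_x(\tau^*,T)\le J_x(\infty,\sigma^*)$ for all $T$, which is impossible. This proves (ii).

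\subsection{The one-player problem}
Suppose $b>0$. We place large rewards on sets which have very small measure but are hit with probability bounded away from zero. Below, $C$ and $c$ are positive constants depending only on $\psi$ and on a fixed cut-off function.

Let $\bQ_x$ be the Esscher transform of $\bP_x$, with density $e^{X_t-x-t\psi(0)}$ up to time $t$. Under it, $X$ is a subordinator with Laplace exponent $\psi(0)-\psi(s)$. The explicit formulas for $\psi$ give
\begin{gather*}
\psi(0)-\psi(s)\le Cs^b\quad(0\le s\le1),\\
\psi(0)-\re\psi(i\xi)\ge c|\xi|^b\quad(|\xi|\ge1).
\end{gather*}
Put $\bQ=\int_0^1\bQ_x\,dx$ and $\ell_n=\lceil n^{2/b}\rceil$. By the first estimate, $\bQ(X_{n+1}>\ell_n)\to0$.

For a large integer $q$, put
\[
\varepsilon=q^{-1/(1-b)},\qquad\delta=q\varepsilon=\varepsilon^b<1/3,\qquad A_q=\bigcup_{j\in\mathbb Z}[j/q,\,j/q+\varepsilon].
\]
The Fourier series ${\bf1}_{A_q}(x)=\sum_jd_je^{2\pi ijqx}$ has $d_0=\delta$ and $|d_j|\le\delta\wedge|j|^{-1}$. Under $\bQ$, each $X_t$ is uniformly distributed modulo $1$. So $I=\int_n^{n+1}{\bf1}_{A_q}(X_t)\,dt$ has mean $\delta$. By Parseval's identity and the second estimate,
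\begin{align*}
\bE^{\bQ}[I^2]&\le\sum_j|d_j|^2\int_0^1\!\!\int_0^1e^{-c|t-t'||jq|^b}dt\,dt'\\
&\le\delta^2+C\sum_{j\ge1}(\delta\wedge j^{-1})^2(jq)^{-b}\le\delta^2+Cq^{-b}\delta^{1+b}=(1+C)\delta^2.
\end{align*}
By the Cauchy--Schwarz inequality, $\bQ(I>0)\ge c_1>0$, uniformly in $n$ and $q$.

Fix $\chi\in C_c^\infty((-1,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$. Define
\[
g_n(x)=e^x\sum_{j=0}^{q\ell_n}\chi\big((x-j/q)/\varepsilon\big).
\]
The norm of $u$ in $\cF$ is equivalent to the norm of $e^{-x}u$ in $H^{b/2}(\R)$. The summands are non-negative and have disjoint supports, so their mutual products in the Gagliardo form are non-positive. Each has squared $H^{b/2}$ norm at most $C\varepsilon^{1-b}=C/q$. Hence $\|g_n\|_{\cF}^2\le C\ell_n$ for every $q$.

For fixed $n$, the functions $g_n$ are bounded uniformly in $q$, and the measure of their support tends to $0$ as $q\to\infty$. Choose $q=q_n$ so that $\|g_n\|_p\le1$ for $2\le p\le n$. Then
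\[
g:=\sum_{n\ge2}n^{-2}\ell_n^{-1/2}g_n
\]
converges in $\cF$ and in every $L^p$ with $2\le p<\infty$. Its quasi-continuous version dominates each term q.e.

Let $\sigma_n=\inf\{t\ge n:X_t\in A_{q_n}\}$ and $D_n=\{\sigma_n\le n+1,\ X_{\sigma_n}\le\ell_n\}$. For large $n$, we have $\bQ(D_n)\ge c_1/2$. So the set $\{x\in[0,1]:\bQ_x(D_n)\ge c_1/4\}$ has Lebesgue measure at least $c_1/4$. The set $B$ of points lying in infinitely many of these sets therefore has positive measure.

On $D_n$, we have $g_n(X_{\sigma_n})=e^{X_{\sigma_n}}$. For $\alpha<\psi(0)=\alpha_*(2)$ and q.e.\ $x\in[0,1]$, the change of measure gives
\[
V_g^\alpha(x)\ge n^{-2}\ell_n^{-1/2}\,\bE_x[e^{-\alpha\sigma_n+X_{\sigma_n}};D_n]\ge n^{-2}\ell_n^{-1/2}e^{(\psi(0)-\alpha)n}\,\bQ_x(D_n).
\]
Since $\ell_n$ grows polynomially, $V_g^\alpha=\infty$ q.e.\ on $B$. This proves (iii) and completes the proof of Theorem \ref{sharp}.\qed

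\section{Examples}\label{secex}

\subsection{Callable options}
Take case (B) with $K_\beta=\sqrt2$, so that $b=1/2$. The extremal process is the inverse Gaussian subordinator with
\[
\nu(dy)=\frac{\beta}{2\sqrt\pi}\,y^{-3/2}e^{-y}dy,\qquad\text{and}\qquad\alpha_*(p)=\beta\big(1-\sqrt{1-2/p}\,\big).
\]
For an interest rate $0<\alpha<\beta$, put $z=1-(1-\alpha/\beta)^2$. The discounted value of the asset $S_t=e^{zX_t}$ is then a martingale.

By Theorem \ref{main}(ii), every callable option with $0\le g\le h$ in $\cF$ and $h\in L^{2/z}$ has a saddle point. The option of Section \ref{secsharp} pays $S-1$ on exercise and can be redeemed for $2S$. Its rewards lie in $L^p$ for all $2\le p<2/z$, and the buyer has no optimal exercise time. So the exponent $2/z$ cannot be reduced.

\subsection{Lebesgue reference measure}
The weight in Theorem \ref{sharp} is only a convenience. The homeomorphism $y=e^{-2x}/2$ carries $m$ to Lebesgue measure on $(0,\infty)$, and it carries $X$ to a decreasing geometric L\'evy process. It preserves the constants of the form and all $L^p$ norms. Hence the same counterexamples exist on $L^2((0,\infty);dy)$. The rewards in Theorem \ref{sharp}(ii) then have a singularity of order $y^{-z/2}$ at the origin.

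\begin{thebibliography}{99}
\bibitem{BL} A. Bensoussan and J.-L. Lions, \emph{Applications of Variational Inequalities in Stochastic Control}, North-Holland, 1982.
\bibitem{CFMP} R. Chill, E. Fa\v{s}angov\'a, G. Metafune and D. Pallara, The sector of analyticity of nonsymmetric submarkovian semigroups generated by elliptic operators, C. R. Math. Acad. Sci. Paris 342 (2006), 909--914.
\bibitem{D} E. B. Dynkin, Game variant of a problem on optimal stopping, Soviet Math. Dokl. 10 (1969), 270--274.
\bibitem{EP} E. Ekstr\"om and G. Peskir, Optimal stopping games for Markov processes, SIAM J. Control Optim. 47 (2008), 684--702.
\bibitem{EV} E. Ekstr\"om and S. Villeneuve, On the value of optimal stopping games, Ann. Appl. Probab. 16 (2006), 1576--1596.
\bibitem{KW} S. Kanas and A. Wi\'sniowska, Conic regions and $k$-uniform convexity, J. Comput. Appl. Math. 105 (1999), 327--336.
\bibitem{K} T. Klimsiak, Non-semimartingale solutions of reflected BSDEs and applications to Dynkin games, arXiv:1804.10880.
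\bibitem{LP} V. A. Liskevich and M. A. Perelmuter, Analyticity of submarkovian semigroups, Proc. Amer. Math. Soc. 123 (1995), 1097--1104.
\bibitem{N} H. Nagai, On an optimal stopping problem and a variational inequality, J. Math. Soc. Japan 30 (1978), 303--312.
\bibitem{OU} T. Ooi and T. Uemura, Dynkin games for Markov processes associated with semi-Dirichlet forms, arXiv:2304.11897.
\bibitem{O} Y. Oshima, \emph{Semi-Dirichlet Forms and Markov Processes}, De Gruyter, 2013.
\bibitem{P} Ch. Pommerenke, \emph{Boundary Behaviour of Conformal Maps}, Springer, 1992.
\bibitem{S} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.
\bibitem{SV} Z. Sobol and H. Vogt, On the $L_p$-theory of $C_0$-semigroups associated with second-order elliptic operators. I, J. Funct. Anal. 193 (2002), 24--54.
\bibitem{Z} J. Zabczyk, Stopping games for symmetric Markov processes, Probab. Math. Statist. 4 (1984), 185--196.
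\bibitem{Zh} T. Zhang, Variational inequalities and optimization for Markov processes associated with semi-Dirichlet forms, SIAM J. Control Optim. 48 (2009), 1743--1755.
\end{thebibliography}

\end{document}
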